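# The Limits of Spatial Stationarity in Geometric Graphical Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soloveychik and Tarokh call a graphical model in the plane spatially stationary if the Hellinger distance between any two marginals is at most a constant $\gamma$ times the distance between the underlying point patterns. They use this property to argue that a bounded number of samples determines the graph. We ask how small $\gamma$ can be for a connected Gaussian model whose $p$ vertices are placed *arbitrarily* at a fixed density. For degree two the optimum is $(\log p)^{1/2+o(1)}$. For every bipartite graph, and for every other graph at all but a small set of couplings, $\gamma\ge(\log p)^{1/4-o(1)}$. A bounded $\gamma$ is impossible for all graphs when the coupling is transcendental, yet we construct an example with bounded $\gamma$ at a rational coupling. Finally, for $(\log p)^{1/2+\epsilon}\le\gamma\le p$ the worst-case sample complexity is of order $\log\gamma$. It is thus of order $\log\log p$ at the lower end of this range.

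## I. Introduction

### A. Learning Markov Random Fields from Few Samples

Recovering a sparse graphical model on $p$ vertices takes on the order of $\log p$ independent samples [2]–[4]. Fewer samples can suffice when different parts of the model share parameters. The neighborhood of a translation invariant lattice field can be estimated from one realization [5]. Ising models from families of small metric entropy can be learned from one sample [6], and homogeneous regions of a Gaussian field can be located with boundedly many samples [7].

Soloveychik and Tarokh [1] proposed a form of parameter sharing that needs no lattice. In their *spatially stationary* models, vertex sets that are nearly congruent carry nearly equal distributions, with a Lipschitz constant $\gamma$. They give a sample complexity lower bound that does not depend on $p$, and an algorithm that pools the observations over approximate copies of a pattern.

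Their analysis treats $\gamma$ as a constant but does not exhibit a model satisfying all its hypotheses. Their lower bound counts graphs without imposing stationarity. Two questions therefore remain: for which $\gamma$ do stationary models exist, and how many samples do those models need? We know of no earlier work on either.

### B. Our Contribution

On the uniformly random vertices used in [1], the stationary class degenerates for a simple reason (Remark 1). One might hope to repair this by arranging the vertices more carefully. We keep the Gaussian model and the stationarity condition of [1], allow every arrangement of the same density, and prove the following.

- **Degree two.** The best constant $\gamma$ lies between $c\sqrt{\log p/\log\log p}$ and $C\sqrt{\log p}$.
- **Any bounded degree.** Every connected bipartite graph needs $\gamma\ge(\log p)^{1/4-o(1)}$. So does every other connected graph, outside a set of couplings of vanishing measure.
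- **Bounded $\gamma$.** It is impossible at every transcendental coupling, and possible at the coupling $1/2600$.
- **Sample complexity.** For $(\log p)^{1/2+\epsilon}\le\gamma\le p$, it is of order $\log\gamma$ in the worst case over arrangements.

The lower bounds on $\gamma$ come from a connection with distance-avoiding sets. Planar sets of positive density realize all large distances [8], [9], and sets avoiding many widely separated distances are sparse [10]. We show that stationarity forces the vertices to avoid many distances. We then use the Bessel function representation from the work of de Oliveira Filho and Vallentin [11]. Our avoided distances need not be widely separated, so the powers of $\log p$ require a further argument. The example with bounded $\gamma$ combines the sliding window construction of Praeger and Xu [12] with the classical determinant criterion for a banded matrix to have a banded inverse [13].

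Section II defines the model. Section III states the lower bounds, and Section IV outlines their proofs. Section V presents the constructions, Section VI treats sample complexity, and Section VII concludes. Full proofs are in Appendices A–D.

## II. Stationary Graphical Models

### A. Gaussian Setting

Let $\mathcal G$ be a graph on $\{1,\dots,p\}$ with adjacency matrix $\mathbf E$. The associated random vector is
$$\mathbf x\sim\mathcal N(\mathbf 0,\boldsymbol\Theta),\qquad \boldsymbol\Theta=\mathbf J^{-1},\qquad \mathbf J=\mathbf I+\theta\mathbf E .$$
A *placement* assigns distinct points $y_1,\dots,y_p\in\mathbb R^2$ to the vertices. A *pair* consists of two distinct vertices $i,j$, and its *length* is $\ell_{ij}=|y_i-y_j|$.

### B. Technical Assumptions

Fix an integer $d\ge2$ and positive numbers $\theta,\beta,\eta$. A *model* is a graph with a placement such that:

- **[A1]** The graph is connected, its degrees are at most $d$, and its edges have length at most $\beta$.
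- **[A2]** $d\theta<1/2$.
- **[A3]** The points lie in $S=[0,s]^2$, where $p=\eta s^2$.

These are the assumptions of [1], except that the points need not be uniformly random and $\eta\beta^2$ need not be large. They imply that $\boldsymbol\Theta$ and its principal submatrices have spectrum in $[2/3,2]$, and that
$$\boldsymbol\Theta=\sum_{t\ge0}(-\theta)^t\mathbf E^t,\qquad |\Theta_{ij}|\le2^{1-\operatorname{dist}(i,j)}\le 2^{1-\ell_{ij}/\beta}, \tag{1}$$
where $\operatorname{dist}$ is the graph distance. We write
$$\Delta=\theta\,\frac{1-2d\theta}{1-d\theta}.$$
The positive constants $c,C$ depend only on $d,\theta,\beta,\eta$ and may change from line to line. Throughout, $p$ is large.

### C. Geometric Graphs and Stationarity

Let $\alpha:F\to H$ be a bijection between two vertex sets. Put
$$\rho_\alpha=\min_R\max_{i\in F}|y_i-R(y_{\alpha(i)})|,\qquad \rho(F,H)=\min_\alpha\rho_\alpha,$$
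where $R$ ranges over compositions of rotations and translations. Let $h_\alpha$ be the Hellinger distance between the laws of $(x_i)_{i\in F}$ and $(x_{\alpha(i)})_{i\in F}$, normalized to lie in $[0,1]$.

**Definition 1.** A model is *$\gamma$-stationary* if $\min_\alpha h_\alpha\le\gamma\rho(F,H)$ for all vertex sets $F,H$ of equal size. It is *strongly $\gamma$-stationary* if $h_\alpha\le\gamma\rho_\alpha$ for every bijection $\alpha$ between two vertex sets.

Definition 3 of [1] leaves the ordering of the coordinates implicit. The natural reading, which uses the bijection attaining $\rho(F,H)$, lies between these two notions. Our impossibility results and our decoder assume only the weaker notion. All our examples satisfy the stronger one.

**Remark 1.** Any two singletons have $\rho=0$, so all variances in a stationary model are equal. Among uniformly random points, with probability tending to one, some point is farther than $\beta$ from all others [14]. That vertex is isolated and has variance $1$, whereas a vertex with a neighbor has variance greater than $1$. Thus, even without connectivity, only the empty graph is stationary on such points.

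## III. Problem Formulation and Lower Bounds

Let $\gamma^*(p)$ be the infimum of all $\gamma$ for which a $\gamma$-stationary model on $p$ vertices exists. We begin with degree two, the graphical counterpart of a first order autoregression.

**Proposition 1 (Degree Two).** *If $d=2$, then*
$$\gamma^*(p)\ge c\sqrt{\frac{\log p}{\log\log p}} .$$

At larger degrees, walks of opposite parity can cancel in (1). The next result shows that cancellation rarely helps.

**Proposition 2 (Any Degree).** *Fix a compact interval $I\subset(0,\frac1{2d})$. For every connected graph on $p$ vertices with degrees at most $d$, there is a set $T\subset I$ of Lebesgue measure at most $1/\log p$ with the following property. If $\theta\in I\setminus T$, then every $\gamma$-stationary model with this graph satisfies*
$$\gamma\ge c\,\frac{(\log p)^{1/4}}{(\log\log p)^{1/2}} .$$
*For bipartite graphs one can take $T=\emptyset$. The constant $c$ and the required size of $p$ depend only on $d,I,\beta,\eta$.*

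The set $T$ depends on the graph. The following qualitative statement holds even when the graph is chosen with knowledge of $\theta$.

**Proposition 3 (Transcendental Couplings).** *If $\theta$ is transcendental, then $\gamma^*(p)\to\infty$.*

The three proofs are in Appendix B.

## IV. Approach

Applied to two pairs, stationarity only says that the covariance is a Lipschitz function of the length. This is a weak constraint on small covariances. The strength of the definition comes from large sets, which we use in three steps.

1. **Overlaying the placement with itself.** There are only about $p^{3/2}$ essentially different rigid motions of $S$. If two nearly equal lengths each occur $p^{0.9}$ times, one motion therefore aligns polynomially many pairs of the first kind with pairs of the second kind. Their discrepancies accumulate in the Hellinger distance. So the two covariances must agree in modulus up to a negative power of $p$.

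2. **Finding gaps.** Outside a small set of vertices, the covariance can consequently change only across an interval of lengths, of width about $1/\gamma$, that no pair realizes. Without cancellation, a connected graph has nearly $\log p$ distinguishable covariance values, and hence that many gaps.

3. **Bounding the density.** Discs of radius about $1/\gamma$ around the vertices cover a fraction of order $\gamma^{-2}$ of $S$. A second moment inequality shows that the gaps force this fraction to be small.

## V. Constructions

The first construction places the vertices densely along a spiral whose turns are far apart.

**Proposition 4.** *For all $d,\theta,\beta,\eta$ as above, the cycle on $p$ vertices has a strongly $\gamma$-stationary placement in $S$ with $\gamma\le C\sqrt{\log p}$ and edges of length at most $C/\sqrt{\log p}$.*

Together with Proposition 1, this gives $\gamma^*(p)=(\log p)^{1/2+o(1)}$ for $d=2$. Dilating a placement divides $\gamma$ by the dilation factor. Hence the least area of a square holding a cycle with bounded $\gamma$ is $p(\log p)^{1+o(1)}$.

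The second construction shows that the restrictions on $\theta$ in Propositions 2 and 3 cannot be removed.

**Proposition 5.** *Let $d=1288$ and $\theta=1/2600$. For all $\beta,\eta$ there are constants $\gamma$ and $q$ such that a strongly $\gamma$-stationary model exists for every large multiple $p$ of $q$. Its graph is connected and vertex-transitive.*

In this example the cancellation in (1) is exact, and the covariance vanishes beyond a fixed range. Both proofs are in Appendix C.

## VI. Model Selection

A decoder receives the parameters, the placement and $n$ independent copies of $\mathbf x$, and outputs a graph. Let $n^*(p,\gamma)$ be the least $n$ for which some decoder is exactly correct with probability at least $3/4$ on every $\gamma$-stationary model.

**Proposition 6 (Sample Complexity).** *There is an absolute constant $C_0$ such that, for every $\gamma$,*
$$n^*(p,\gamma)\le \frac{C_0}{\Delta^2}\log\min\Big\{p,\;2+\frac{\beta\gamma}{\Delta}\Big\}.$$
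*If $\gamma\ge C\sqrt{\log p}$, then*
$$n^*(p,\gamma)\ge\frac1{400\,\theta^2}\log\min\Big\{p,\;\frac{\gamma}{\sqrt{\log p}}\Big\}.$$
*The upper bound is attained in polynomial time. The lower bound holds already for strongly stationary cycles on a single placement.*

The proof is in Appendix D. When $d\theta\le1/3$ we have $\Delta\ge\theta/2$, so the prefactors also agree up to an absolute constant.

**Corollary 1.** *Fix $\epsilon>0$. If $(\log p)^{1/2+\epsilon}\le\gamma\le p$, then $n^*(p,\gamma)=\Theta(\log\gamma)$. If $d=2$ and $\gamma\le(\log p)^{1/2-\epsilon}$, then no $\gamma$-stationary model exists.*

## VII. Conclusions

For almost every coupling, no arrangement of the vertices makes a connected model stationary with a bounded constant. Stationary models do exist once $\gamma$ reaches order $\sqrt{\log p}$. At any larger power of $\log p$, stationarity lowers the worst-case sample complexity from $\log p$ to $\log\log p$, and no further. Particular placements may need fewer samples.

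Two gaps remain. For degree two, our bounds on $\gamma^*$ differ by a factor $\sqrt{\log\log p}$. For bipartite graphs of larger degree, we locate the exponent of $\log p$ only between $1/4$ and $1/2$.

## Appendix A. Gaussian Preliminaries

**Lemma 1.** *Let $\mathbf A,\mathbf B$ be covariance matrices with spectrum in $[2/3,2]$. The Hellinger distance $h$ between the corresponding centered Gaussian laws satisfies*
$$\tfrac1{10}\min\{1,\|\mathbf A-\mathbf B\|_F\}\le h\le\|\mathbf A-\mathbf B\|_F .$$

*Proof.* Let $u_i$ be the eigenvalues of $(\mathbf A+\mathbf B)^{-1/2}(\mathbf B-\mathbf A)(\mathbf A+\mathbf B)^{-1/2}$. The Gaussian formula [15] gives
$$1-h^2=\frac{\det(\mathbf{AB})^{1/4}}{\det((\mathbf A+\mathbf B)/2)^{1/2}}=\prod_i(1-u_i^2)^{1/4}.$$
Thus $1-\exp(-\frac14\sum u_i^2)\le h^2\le\sum u_i^2$. The spectrum of $\mathbf A+\mathbf B$ lies in $[4/3,4]$, so $\sum u_i^2$ is between $\frac1{16}$ and $\frac9{16}$ times $\|\mathbf A-\mathbf B\|_F^2$. Finally, $1-e^{-x/64}\ge\min\{1,x\}/100$ for $x\ge0$. ∎

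From now on, put
$$\delta=\frac{\Delta}{200\gamma}.$$

**Lemma 2.** *Every $\gamma$-stationary model has the following properties.*

1. *For a number $t_0$ depending only on $d,\theta$, edges have $\Theta_{ij}\le t_0-\Delta/2$ and all other pairs have $\Theta_{ij}\ge t_0+\Delta/2$.*
2. *Two pairs whose lengths differ by at most $\delta$ are both edges or both non-edges.*
3. *A set of diameter at most $\delta$ contains at most $d+1$ vertices.*

*Proof.* Put $x=d\theta$, and use $(\mathbf E^t)_{ij}\le d^{t-1}$ in (1). For an edge, $\Theta_{ij}\le-\theta+\theta x/(1-x^2)$. For a non-edge, $\Theta_{ij}\ge-\theta x^2/(1-x^2)$. These bounds differ by $\Delta$, which proves part 1.

Two pairs as in part 2 have $\rho\le\delta$. By Lemma 1 their covariances differ by at most $\Delta/20$, so part 1 applies.

For part 3, take a vertex of the set and a neighbor $v$ of it. By part 2, every vertex of the set other than $v$ is adjacent to $v$. ∎

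## Appendix B. Lower Bounds on the Stationarity Constant

Consider a $\gamma$-stationary model. Since stationarity persists when $\gamma$ increases, we may assume $1\le\gamma\le\log p$. Set
$$L=\log^2p,\qquad V=\log^7p,\qquad \tau=p^{-1/100},\qquad\sigma=p^{-1/200}.$$
By Lemma 2, a disc of radius $L$ contains at most $C(L/\delta)^2\le V$ vertices. We identify $\mathbb R^2$ with $\mathbb C$. The estimates in the first two subsections are uniform over $\theta$ in a compact subinterval of $(0,\frac1{2d})$.

### A. Gaps in the Set of Lengths

**Lemma 3.** *There is a set $B$ of at most $p^{0.93}$ vertices with the following property. If two pairs with no endpoint in $B$ have lengths at most $L$ that differ by at most $\delta$, then the moduli of their covariances differ by at most $2\tau$.*

*Proof.* Give each pair of length at most $L$ the *type* $(\lfloor\ell_{ij}/\delta\rfloor,\lfloor|\Theta_{ij}|/\tau\rfloor)$. There are at most $p^{0.02}$ types. Let $B$ consist of the endpoints of all pairs whose type occurs fewer than $p^{0.9}$ times. Then $|B|\le2p^{0.92}$.

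Suppose the property fails. Then two types each occur at least $p^{0.9}$ times, their first coordinates differ by at most one, and their second coordinates $u,u'$ satisfy $u\ge u'+2$.

From each type, greedily select pairs so that vertices of different selected pairs are more than $L$ apart. Each selection excludes at most $2V^2$ pairs. We obtain families $\mathcal A$ and $\mathcal A'$, each with at least $p^{0.89}$ pairs. Order the endpoints of every pair.

For $a\in\mathcal A$ and $a'\in\mathcal A'$, consider the motion $z\mapsto e^{\mathrm i\omega}z+b$ that takes the first point and the direction of $a'$ to those of $a$. It takes the second point of $a'$ to within $2\delta$ of the second point of $a$, and $|b|\le3s$.

Partition the parameters $(\omega,b)$ into cells in which $\omega$ varies by at most $\delta/(2s)$ and $b$ by at most $\delta$. This takes at most $C(s/\delta)^3\le p^{1.51}$ cells. Two motions in one cell differ by at most $2\delta$ on $S$.

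There are at least $p^{1.78}$ couples $(a,a')$, so some cell receives at least $p^{0.27}$ of them. A single motion from that cell takes $a'$ pointwise to within $4\delta$ of $a$ for all these couples. Since $8\delta<L$, no $a$ or $a'$ occurs in two of them. Let $F$ be the union of their pairs $a$, and $H$ the union of their pairs $a'$. Then $|F|=|H|$ and
$$\gamma\rho(F,H)\le4\gamma\delta<\tfrac1{10}.$$

By (1), covariances between different pairs of $\mathcal A'$ have modulus less than $\tau$. Hence every off-diagonal entry of $\boldsymbol\Theta_H$ has modulus less than $(u'+1)\tau$. On the other hand, at least $p^{0.27}$ off-diagonal entries of $\boldsymbol\Theta_F$ have modulus at least $(u'+2)\tau$. Under every bijection, the squared Frobenius distance between the two matrices is therefore at least $p^{0.27}\tau^2>1$. Lemma 1 gives $\min_\alpha h_\alpha\ge1/10$, a contradiction. ∎

Let $G'$ be the set of vertices outside $B$. Call a vertex *deep* if no vertex of $B$ lies within distance $L$ of it. All but $V|B|=o(p)$ vertices are deep.

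Call $w\in[\delta/2,L]$ a *gap* if no pair in $G'$ has its length in $(w-\delta/2,w+\delta/2)$.

**Corollary 2.** *Suppose two pairs in $G'$ have lengths $\ell\le\ell'\le L$, and the moduli of their covariances differ by more than $\sigma$. Then $\ell'-\ell\ge\delta$, and there is a gap in $(\ell,\ell')$.*

*Proof.* List the lengths of the pairs of $G'$ that lie in $[\ell,\ell']$. If two consecutive lengths differ by at least $\delta$, their midpoint is a gap and we are done. Otherwise, a greedy choice joins the two given pairs by a chain of at most $2L/\delta+2$ steps, each changing the length by at most $\delta$. By Lemma 3, the moduli then differ by at most $2\tau(2L/\delta+2)<\sigma$. ∎

### B. The Pair Correlation Function

Let $\varphi$ be the sum of the indicators of the open discs of radius $\delta/4$ centered at the points of $G'$. By Lemma 2, $\varphi\le d+1$. Therefore
$$\frac{\pi\delta^2p}{32}\le\|\varphi\|_1\le\|\varphi\|_2^2\le(d+1)\|\varphi\|_1. \tag{2}$$
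Define
$$g(\ell)=\frac1{2\pi\|\varphi\|_2^2}\int_0^{2\pi}\!\!\int\varphi(z)\varphi(z+\ell e^{\mathrm i\omega})\,dz\,d\omega .$$
Then $0\le g\le1$. The discs around $i,j\in G'$, possibly with $i=j$, contribute to $g(\ell)$ only if $\big||y_i-y_j|-\ell\big|<\delta/2$. In particular, $g$ vanishes at every gap.

**Lemma 4.**

1. *For any points $z_1,\dots,z_m\in S$, we have $m^{-2}\sum_{a,b}g(|z_a-z_b|)\ge c/\gamma^2$.*
2. *If $w$ is a gap and $\ell\ge w$, then $g(\ell)^2\le C\log(\ell/w)$.*
3. *If $w_1,\dots,w_N$ are gaps with $w_{j+1}\ge2w_j$, then $N\le C\gamma^2$.*

Part 3 is a weak form of the results in [9]–[11]. We include its proof because our set is bounded.

*Proof.* The function $\psi_\omega(z)=m^{-1}\sum_a\varphi(z+e^{\mathrm i\omega}z_a)$ has integral $\|\varphi\|_1$ and is supported in a disc of radius $3s$. By Cauchy–Schwarz, $\|\psi_\omega\|_2^2\ge\|\varphi\|_1^2/(9\pi s^2)$. The average of $\|\psi_\omega\|_2^2/\|\varphi\|_2^2$ over $\omega$ is the left side of part 1. By (2) it is at least $c\eta\delta^2$, which proves part 1.

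Let $\Omega$ be the Bessel function of the first kind of order zero. By Plancherel's theorem,
$$g(\ell)=\int\Omega(\ell|\xi|)\,d\nu(\xi),$$
where $\nu$ is the probability measure with density proportional to $|\hat\varphi|^2$. We use the standard bounds [16]: $\Omega\ge1/2$ on $[0,1]$, and $|\Omega(x)|+|\Omega'(x)|\le Cx^{-1/2}$ for $x>0$. They give
$$|\Omega(\ell t)-\Omega(wt)|\le C(wt)^{-1/2}\min\{1,(\ell-w)t\}\le C\sqrt{\ell/w-1}.$$
Since $g(w)=0$ and $g\le1$, we get $g(\ell)^2\le C\min\{1,\ell/w-1\}$. This proves part 2.

For part 3, put $Q(t)=\sum_j\Omega(w_jt)$. Terms with $w_jt\le1$ are positive, and the other terms are bounded by a geometric series. Hence $Q\ge-C$ everywhere.

On the disc $|\xi|\le1/(2s)$ we have $Q(|\xi|)\ge N/2$. On this disc $|\hat\varphi(\xi)|\ge\|\varphi\|_1/2$, because $|\xi||z|\le1$ on the support of $\varphi$. By (2), the disc has $\nu$-measure at least $c/\gamma^2$. Thus $0=\sum_jg(w_j)\ge cN/\gamma^2-C$. ∎

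Call distinct vertices $v_1,\dots,v_m\in G'$ a *ladder* if they are pairwise within distance $L$ and, for each $a$, the numbers $|\Theta_{v_av_b}|$ with $b>a$ differ pairwise by more than $\sigma$.

**Lemma 5.** *If there is a ladder with $m$ vertices, then $\gamma^4\ge cm/\log\log p$.*

*Proof.* Fix $a$, and let $\ell_1<\ell_2<\cdots$ be the lengths of the pairs $\{v_a,v_b\}$ with $b>a$. By Corollary 2, each interval $(\ell_{j-1},\ell_j)$ contains a gap $w_j$. The intervals $[w_j,\ell_j]$ are disjoint and lie in $[\delta/2,L]$. Part 2 of Lemma 4 gives
$$\sum_{j\ge2}g(\ell_j)^2\le C\log(2L/\delta)\le C\log\log p .$$
By Cauchy–Schwarz, $\sum_jg(\ell_j)\le C\sqrt{m\log\log p}$. Summing over $a$ and using part 1 of Lemma 4, we obtain $c/\gamma^2\le C\sqrt{(\log\log p)/m}$. ∎

### C. Proof of Proposition 1

The graph is a path or a cycle. On a path all closed walks have even length. A cyclic shift injects the closed walks at an endpoint into those at its neighbor, and the injection is not onto at length two. The two variances therefore differ, which Remark 1 excludes.

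On the cycle, the covariance at graph distance $t$ is $\kappa(\lambda^t+\lambda^{p-t})$, where $\lambda\in(-1,0)$ solves $\theta\lambda^2+\lambda+\theta=0$. Here $\theta\le|\lambda|\le2\theta<1/2$, and $\kappa\ge1/2$ because the variance is at least $2/3$.

Let $m\ge c\log p$ be the largest integer with $\theta^m\ge10\sigma$. For $t\le m$, the modulus of the covariance at distance $t$ differs by more than $\sigma$ from its value at every other distance.

Take $m$ consecutive vertices $v_1,\dots,v_m$, starting at a deep vertex. They lie in $G'$. Let $\ell\le\beta m$ be the length of $\{v_a,v_b\}$. By Corollary 2, every pair in $G'$ with length within $\delta/2$ of $\ell$ is at graph distance $|a-b|$. So, if $\ell\ge\delta$, at most $2p$ ordered pairs of discs contribute to $g(\ell)$.

A disc of radius $\delta/4$ covers at most a fraction $\delta/(4\ell)$ of a circle of radius $\ell$. Using (2),
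$$g(\ell)\le\frac{2p\cdot(\pi\delta^2/16)\cdot\delta/(4\ell)}{\pi\delta^2p/32}=\frac\delta\ell .$$
For fixed $a$, the lengths with $b>a$ are $\delta$-separated by Corollary 2. Their values of $g$ therefore sum to at most $2+\log m$. Part 1 of Lemma 4 now gives $c/\gamma^2\le(5+2\log m)/m$. ∎

### D. Proof of Proposition 2

By Lemma 5, it suffices to find a ladder with $m\ge c\log p/\log\log p$ vertices.

**Bipartite graphs.** Give a walk of length $t$ the weight $\theta^t$. All walks between two given vertices have the same parity, so $W_{uv}=|\Theta_{uv}|$ is the total weight of the walks from $u$ to $v$. We have
$$W_{uv}W_{vz}\le2W_{uz},\qquad W_{uv'}\ge\theta W_{uv}\quad\text{for }v'\text{ adjacent to }v. \tag{3}$$
For the first inequality, split a walk at its first visit to $v$. This shows that the walks from $u$ to $z$ through $v$ have total weight $W_{uv}W_{vz}/W_{vv}$, and $W_{vv}\le2$. For the second, append an edge to each walk.

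Let $o$ be deep, and let $U\subset G'$ be the set of vertices within distance $L/2$ of $y_o$. Choose $o'\notin U$, and draw a walk from $o$ to $o'$ with probability proportional to its weight. The probability that it visits $u$ and later $v$ is at most
$$\frac{W_{ou}W_{uv}W_{vo'}}{W_{oo'}}\le\frac{2W_{ou}W_{uv}}{W_{ov}} .$$
Take a union bound over the $(u,v)\in U^2$ for which the right side is below $1/(2V^2)$. It shows that some walk visits no such $(u,v)$ in this order. Fix that walk. Whenever it visits $u\in U$ and later $v\in U$, we have, using (3) for the upper bound,
$$\frac1{4V^2}\frac{W_{ov}}{W_{ou}}\le W_{uv}\le2\,\frac{W_{ov}}{W_{ou}} . \tag{4}$$

Put $\Lambda=16V^2/\theta^2$, and let $m$ be the largest integer with $\Lambda^{m+1}\le1/\sigma$. Then $m\ge c\log p/\log\log p$. For $1\le a\le m$, let $v_a$ be the first vertex of the walk with $W_{ov_a}\le\Lambda^{-a}$.

These vertices exist, because (1) gives $W_{ov}<\sigma$ for all $v\notin U$. Since $W_{oo}\ge1$, (3) gives $W_{ov_a}>\theta\Lambda^{-a}$. So the $v_a$ are distinct, occur in order and lie in $U$. By (4),
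$$\frac4\theta\Lambda^{-j-1}\le W_{v_av_{a+j}}\le\frac2\theta\Lambda^{-j}.$$
The lower bound for $j$ is twice the upper bound for $j+1$, and their difference exceeds $\sigma$. Hence $v_1,\dots,v_m$ is a ladder.

**General graphs.** Put $m=\lfloor c_1\log p/\log\log p\rfloor$, with $c_1$ small. Since $d^{m+1}<p$, each vertex $o$ starts a shortest path $v_1=o,\dots,v_m$. Fix these paths independently of $\theta$ and of the placement.

For $a<b<b'$ and either sign, consider
$$f=\Theta_{v_av_b}\pm\Theta_{v_av_{b'}}$$
as a function of $\zeta=10d\theta/9$. The interval $I$ corresponds to a compact subset of $(0,5/9)$. By (1), $f$ is analytic and bounded by $20$ on the closed unit disc. As a series in $\theta$, its first nonzero coefficient has order $b-a$ and is, up to sign, a number of shortest paths. Thus
$$f=20\zeta^{b-a}u(\zeta),\qquad |u|\le1,\qquad |u(0)|\ge e^{-Cm}.$$

We apply the classical minimum modulus argument [17]. By Jensen's formula, $u$ has at most $Cm$ zeros in $|\zeta|\le3/4$. Divide $u$ by the Blaschke product of these zeros. The quotient $\tilde u$ is bounded by one, has no zeros in that disc, and satisfies $|\tilde u(0)|\ge e^{-Cm}$. Harnack's inequality for $-\log|\tilde u|$ gives $|\tilde u|\ge e^{-Cm}$ on $|\zeta|\le5/9$.

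The Blaschke factor of a zero $\zeta_0$ has modulus at least $|\zeta-\zeta_0|/2$. So, if $\theta\in I$ and $\zeta$ is at least $(\log p)^{-7}$ from these zeros, then
$$|f|\ge e^{-Cm\log\log p}>\sigma$$
for small $c_1$.

There are at most $2m^3$ functions $f$ for each $o$. All of them exceed $\sigma$ in modulus outside a set $T_o\subset I$ of measure at most $Cm^4(\log p)^{-7}\le(\log p)^{-2}$. Let $T$ be the set of $\theta$ that belong to $T_o$ for at least half of the vertices $o$. By Markov's inequality, $T$ has measure at most $1/\log p$.

Now let $\theta\in I\setminus T$, and take any $\gamma$-stationary placement. Some deep vertex $o$ has $\theta\notin T_o$. Its path stays within distance $\beta m\le L/2$ of $y_o$. Since $\big||x|-|x'|\big|=\min_\pm|x\pm x'|$ for real numbers, this path is a ladder. ∎

### E. Proof of Proposition 3

Suppose that $\gamma$-stationary models exist for a fixed $\gamma\ge1$ and arbitrarily large $p$. We first claim that for every $r$ there is $\varepsilon(r)>0$ such that, for large $p$, every vertex $o$ has a vertex $v$ with
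$$\ell_{ov}>r,\qquad|\Theta_{ov}|\ge\varepsilon(r). \tag{5}$$

Let $U$ be the set of vertices within distance $r$ of $y_o$. By Lemma 2, its size is bounded independently of $p$. Let $z\notin U$ be nearest to $o$ in graph distance. Put $\mathbf u=\boldsymbol\Theta\mathbf e_o$ and $\varepsilon=\max_{v\notin U}|u_v|$.

The rows of $\mathbf{Ju}=\mathbf e_o$ indexed by $U$ give $\|\mathbf u_U-\mathbf J_U^{-1}\mathbf e_o\|_\infty\le\varepsilon$, where $\mathbf J_U$ is the principal submatrix of $\mathbf J$. Row $z$ then gives
$$\Big|\theta\sum_{i\in U}E_{zi}(\mathbf J_U^{-1})_{io}\Big|\le2\varepsilon .$$
The expression on the left is a rational function of $\theta$ with integer coefficients. It is not identically zero: its Taylor coefficients count, up to sign, the walks from $o$ to $z$ that stay in $U$ until the last step, and a shortest path is such a walk. Since $|U|$ is bounded, only finitely many functions can occur. None vanishes at the transcendental number $\theta$. This proves (5).

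Set $r_1=1$, and choose $r_{j+1}\ge2r_j$ with $2^{1-r_{j+1}/\beta}\le\varepsilon(r_j)/2$. Fix $N$, take $p$ large and let $o$ be deep. For $j\le3N$, let $v_j$ satisfy (5) with $r=r_j$. By (1),
$$r_j<\ell_{ov_j}<r_{j+1},\qquad|\Theta_{ov_j}|-|\Theta_{ov_{j+1}}|\ge\varepsilon(r_j)/2>\sigma .$$
For large $p$ all these lengths are below $L$, so the $v_j$ lie in $G'$. Corollary 2 gives a gap in $(r_j,r_{j+2})$ for each $j<3N$. Taking every third $j$, we obtain $N$ gaps with successive ratios at least two. For $N>C\gamma^2$ this contradicts part 3 of Lemma 4. ∎

## Appendix C. Stationary Placements

**Lemma 6.** *Let $1\le b\le p^{1/10}$. There is a closed curve in $S$, at distance at least $s/8$ from the boundary and of length between $cp/b$ and $Cp/b$, such that any two of its points $u,v$ at arc distance $t$ satisfy*
$$t-t^3p^{-2/3}\le|u-v|\le t,\qquad|u-v|\ge\min\{b,t/\pi\}.$$

*Proof.* Let $N=\lfloor s/(4b)\rfloor$. Mark points $1,\dots,2N$ in order on the horizontal midline of $S$. Consecutive marks are $b$ apart, except that $(N-1,N)$, $(N,N+1)$ and $(2N-1,2N)$ are $2p^{1/3}$ apart. The total span is at most $3s/4$, and we center it in $S$.

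Join $i$ to $2N+1-i$ by upper semicircles. Join $i$ to $2N-1-i$ for $i\le2N-2$, and $2N-1$ to $2N$, by lower semicircles. From an odd mark $i$, a lower arc followed by an upper arc leads to $i+2$ modulo $2N$. The arcs thus form a single closed curve with a continuous tangent. Its length lies between $N^2b$ and $\pi Ns$.

Every semicircle spans one of the three long spacings, so it has radius at least $p^{1/3}$. The tangent therefore turns by at most $tp^{-1/3}$ along an arc of length $t$. Projecting the arc on its initial tangent gives the first estimate.

For the second estimate there are three cases.

- If $u,v$ lie on one semicircle, then $|u-v|\ge2t/\pi$.
- If they lie on different semicircles in one half-plane, the two circles are nested or exterior to each other. Their distance is attained on the midline, so it is at least $b$.
- Otherwise the segment $uv$ meets the midline at a point $z$. Let $e,e'$ be the endpoints of the respective semicircles nearest to $z$. Then $|z-e|\le|z-u|$ and $|z-e'|\le|z-v|$. If $e\ne e'$, this gives $|u-v|\ge b$. If $e=e'$, it gives $t\le\frac\pi2(|u-e|+|v-e|)\le\pi|u-v|$. ∎

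**Lemma 7.** *Let $k,A\le p^{1/10}$ be positive integers, and give each $i\in\mathbb Z_p$ a label $a_i\in\{0,\dots,A\}$. There is a placement of $\mathbb Z_p$ in $S$ with $\ell_{i,i+j}\le Cj/\sqrt k$ for $j\ge1$, and with the following property.*

*Let $\boldsymbol\Theta$ be any covariance matrix with constant diagonal and spectrum in $[2/3,2]$ such that*

- *for $1\le j\le k$, the entry $\Theta_{i,i+j}$ is a function of $(j,a_{i+j}-a_i)$;*
- *for $k<j\le p/2$, we have $|\Theta_{i,i+j}|\le p^{-8}$.*

*Then $\mathcal N(\mathbf0,\boldsymbol\Theta)$ is strongly $\gamma$-stationary on this placement, with $\gamma=CA\sqrt k$. The constants depend only on $\eta$.*

*Proof.* Apply Lemma 6 with $b=C_1\sqrt k$, and write the length of the curve as $p\lambda$. Then $c/b\le\lambda\le C/b$. Choose $C_1\ge1$ so large that $b\ge2k\lambda$, and put $\varepsilon=\lambda/(10A)\ge cp^{-0.15}$.

Place vertex $i$ at arc position $i\lambda+a_i\varepsilon$. Then move it, independently of the others, to a uniform point of the disc of radius $\varepsilon/20$ around that position. This gives $\ell_{i,i+j}\le1.2j\lambda$.

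If $j\le7k$, the arc between $i$ and $i+j$ has length at most $4b$. Its chord differs from it by at most $64b^3p^{-2/3}\le\varepsilon/10$. Hence
$$\big|\ell_{i,i+j}-(10Aj+a_{i+j}-a_i)\varepsilon\big|\le\varepsilon/5 .$$
The integer in parentheses determines both $j$ and the label difference. If $7k<j\le p/2$, the arc distance is at least $7k\lambda$, so $\ell_{i,i+j}\ge1.9k\lambda$. We conclude:

(P1) If two pairs have lengths within $\varepsilon/2$ and one of them has $j\le k$, then they have the same $j$ and the same label difference.

Next consider two different pairs. Condition on all points except one endpoint that belongs to just one of the pairs. For the two lengths to be within $p^{-6}$, this endpoint must fall in an annulus of width $2p^{-6}$. That has probability at most $Cp^{-6}/\varepsilon$. A union bound over fewer than $p^4$ choices lets us fix the perturbation so that:

(P2) Different pairs have lengths differing by at least $p^{-6}$.

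Now let $\alpha:F\to H$ be a bijection. If $\rho_\alpha\ge\varepsilon/4$, then $h_\alpha\le1\le4\rho_\alpha/\varepsilon$.

Otherwise, corresponding pairs have lengths within $2\rho_\alpha<\varepsilon/2$. By (P1), corresponding covariance entries are either equal or both at most $p^{-8}$ in modulus. Lemma 1 gives $h_\alpha\le2p^{-7}$. If $h_\alpha>0$, some pair is mapped to a different pair, and (P2) gives $\rho_\alpha\ge p^{-6}/2\ge h_\alpha$.

Thus $\gamma=\max\{1,4/\varepsilon\}\le CA\sqrt k$ works. ∎

**Proof of Proposition 4.** Apply Lemma 7 to the natural cycle on $\mathbb Z_p$, with all labels zero, $A=1$ and $k=\lceil8\log_2p\rceil$. Its hypotheses follow from cyclic symmetry and (1). ∎

**Proof of Proposition 5.** We build a weighted cycle-like graph with finite range covariance and then lift it to an unweighted graph.

*The graph.* Let $N$ be large and even. Define symmetric weights $\mu$ on $\mathbb Z_N$ by $\mu(v,v+2)=5$ for all $v$ and, for even $v$,
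$$\mu(v,v-1)=1,\qquad\mu(v,v+1)=125,\qquad\mu(v,v+3)=25 .$$
All other weights are zero. The weights at each site sum to $161$. They are invariant under $v\mapsto v+2$ and $v\mapsto1-v$.

Let $D_v=\{v-10,\dots,v+10\}$. The vertices of our graph are the couples $(v,\xi)$ with $\xi\in\mathbb F_2^{D_v}$. Those with a given $v$ form a *layer* of size $Q=2^{21}$.

Suppose that $\mu(v,w)>0$, and let $e\in\{1,2,3\}$ be the cyclic distance between $v$ and $w$. Choose a set $P_{vw}$ of $2^{3-e}\mu(v,w)$ binary palindromes of length $21-e$. Let it contain the zero word and depend only on the value $\mu(v,w)$. This is possible because at most $500$ words are needed and at least $512$ are available.

Join $(v,\xi)$ to $(w,\xi')$ if the word $\xi+\xi'$ on $D_v\cap D_w$ belongs to $P_{vw}$. Each vertex of layer $v$ then has $8\mu(v,w)$ neighbors in layer $w$. The degree is $1288$, and $d\theta=161/325<1/2$.

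*Connectivity and symmetry.* Since the zero word is allowed, one can step from layer $v$ to layer $v+1$, keep the shared bits and choose the new bit freely. So the graph is connected.

Adding a fixed element of $\mathbb F_2^{\mathbb Z_N}$ to all words is an automorphism. So are the shift by two and, because each $P_{vw}$ consists of palindromes, the reflection $v\mapsto1-v$. These maps act transitively. In particular, $\boldsymbol\Theta$ has a constant diagonal.

*Finite range.* For $Z\subset D_v$, let $\chi_{v,Z}$ equal $(-1)^{\sum_{i\in Z}\xi_i}$ on layer $v$ and zero elsewhere. These functions form an orthogonal basis.

On a layer $w$ with $Z\not\subset D_w$, the function $\mathbf E\chi_{v,Z}$ vanishes, since the sum over neighbors includes a free bit in $Z$. On a layer with $Z\subset D_w$, it is a multiple of $\chi_{w,Z}$. Hence $\mathbf J$ and $\boldsymbol\Theta$ are block diagonal, with one block for each $Z$. For $Z\ne\emptyset$, the block involves only layers within distance $20$ of each other.

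For $Z=\emptyset$, the block of $\mathbf J$ is $\mathbf I+8\theta\mu=\mathbf I+\mu/325$. Group the sites as $(2t,2t+1)$ and take the Fourier transform in $t$. The resulting symbol is
$$\frac1{325}\begin{pmatrix}325+5(z+z^{-1})&z^{-1}+125+25z\\ z+125+25z^{-1}&325+5(z+z^{-1})\end{pmatrix}.$$
In the determinant, the terms $3250(z+z^{-1})$ and $25(z^2+z^{-2})$ cancel, leaving the constant $89424/325^2$. By the adjugate formula, the inverse of this block has range three. Altogether, $\boldsymbol\Theta$ vanishes between layers more than $20$ apart.

*The placement.* Number the vertices layer by layer, using the same order of words in every layer. Then $\boldsymbol\Theta$ is invariant under the index shift by $2Q$. It vanishes at cyclic index distances above $21Q$, and edges have index distance below $4Q$.

Fix $k\ge21Q$ so large that $4CQ/\sqrt k\le\beta$, with $C$ from Lemma 7. Fix a multiple $q>k$ of $2Q$. For $p=NQ$ divisible by $q$, use the labels $a_i=2^{\,i\bmod q}$.

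For $1\le j\le k$, the number $a_{i+j}-a_i$ is a difference of two distinct powers of two. It determines $i\bmod q$ and, together with $j$, the entry $\Theta_{i,i+j}$. Lemma 7 gives $\gamma=C2^q\sqrt k$, which does not depend on $p$. ∎

## Appendix D. Sample Complexity

**Proof of Proposition 6.** *Upper bound.* Declare all pairs longer than $\beta$ to be non-edges. Sort the other pairs by length into bins of width $\delta$. At most $D=\min\{p^2,1+\beta/\delta\}$ bins are nonempty. By Lemma 2, each consists entirely of edges or entirely of non-edges.

Choose one pair $\{i,j\}$ in each bin. Declare the bin to consist of edges if the sample mean of $x_ix_j$ is below $t_0$.

The variances are at most two, so Bernstein's inequality for subexponential variables [18] applies with absolute constants. It shows that this mean deviates from $\Theta_{ij}$ by $\Delta/2$ or more with probability at most $2e^{-c_0n\Delta^2}$. By Lemma 2, the decoder errs with probability at most $2De^{-c_0n\Delta^2}$. This gives the upper bound.

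*Lower bound.* Let $k=\lceil8\log_2p\rceil+2$ and
$$M=\Big\lfloor\min\Big\{\frac{c_2\gamma}{\sqrt{\log p}},\;\frac{p^{1/10}}3\Big\}\Big\rfloor,$$
with $c_2$ small. For $1\le m\le M$, put $i_m=3km$, and give the sites $i_m$ and $i_m+1$ the labels $2m$ and $2m+1$. All other labels are zero. Take the placement of Lemma 7 with $A=2M+1$.

Let $\mathcal G_0$ be the natural cycle on $\mathbb Z_p$. Let $\mathcal G_m$ be the cycle that visits the sites in the same order, except that $i_m$ and $i_m+1$ are exchanged. For a pair $\{i,i+j\}$ with $1\le j\le k$, there are three possibilities.

- The label difference is zero. Then both labels are zero, and the graph distance is $j$ in every cycle.
- The label difference is one. Then the pair is some $\{i_m,i_m+1\}$, which is an edge in every cycle.
- The label difference has modulus at least two. Then exactly one label is nonzero, and the difference together with $j$ identifies the pair.

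So in each $\mathcal G_m$ the covariance is a function of $j$ and the label difference. For $k<j\le p/2$, the graph distance is at least $j-2$, and (1) bounds the covariance by $p^{-8}$. Edges have $j\le2$, so they are shorter than $\beta$. By Lemma 7, all these cycles are strongly $\gamma$-stationary models on the same placement, provided $c_2$ is small.

Let $\mathbf J_m$ and $\mathbb P_m$ be the precision matrix and the law for $\mathcal G_m$. The graphs $\mathcal G_m$ and $\mathcal G_0$ differ in four edges, so $\mathbf D=\mathbf J_m-\mathbf J_0$ has $\|\mathbf D\|_F^2=8\theta^2$. Bounding the Kullback–Leibler divergence by its symmetrization, as in [1], gives
$$\mathrm{KL}(\mathbb P_m\|\mathbb P_0)\le\tfrac12\operatorname{Tr}\big(\mathbf D\mathbf J_0^{-1}\mathbf D\mathbf J_m^{-1}\big)\le16\theta^2 .$$
If $m$ is uniform on $\{1,\dots,M\}$, its mutual information with $n$ samples is thus at most $16n\theta^2$. By Fano's inequality [19], every decoder errs with probability at least
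$$1-\frac{16n\theta^2+\log2}{\log M}.$$

When $\gamma\ge C\sqrt{\log p}$ with $C$ large, we have $M\ge16$ and $\log M\ge\frac1{11}\log\min\{p,\gamma/\sqrt{\log p}\}$. An error probability of at most $1/4$ then requires $n\ge(\log M)/(32\theta^2)$, which proves the lower bound. ∎

## References

[1] I. Soloveychik and V. Tarokh, "Stationary geometric graphical model selection," arXiv:1806.03571, 2018.

[2] N. P. Santhanam and M. J. Wainwright, "Information-theoretic limits of selecting binary graphical models in high dimensions," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] W. Wang, M. J. Wainwright, and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," *Proc. ISIT*, 2010.

[4] S. Misra, M. Vuffray, and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," *Proc. COLT*, 2020.

[5] I. Csiszár and Z. Talata, "Consistent estimation of the basic neighborhood of Markov random fields," *Ann. Statist.*, vol. 34, 2006.

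[6] Y. Dagan, C. Daskalakis, N. Dikkala, and A. V. Kandiros, "Learning Ising models from one or multiple samples," *Proc. STOC*, 2021.

[7] I. Soloveychik and V. Tarokh, "Region detection in Markov random fields: Gaussian case," arXiv:1802.03848, 2018.

[8] H. Furstenberg, Y. Katznelson, and B. Weiss, "Ergodic theory and configurations in sets of positive density," in *Mathematics of Ramsey Theory*, Springer, 1990.

[9] J. Bourgain, "A Szemerédi type theorem for sets of positive density in $\mathbb R^k$," *Israel J. Math.*, vol. 54, 1986.

[10] B. Bukh, "Measurable sets with excluded distances," *Geom. Funct. Anal.*, vol. 18, 2008.

[11] F. M. de Oliveira Filho and F. Vallentin, "Fourier analysis, linear programming, and densities of distance avoiding sets in $\mathbb R^n$," *J. Eur. Math. Soc.*, vol. 12, 2010.

[12] C. E. Praeger and M.-Y. Xu, "A characterization of a class of symmetric graphs of twice prime valency," *European J. Combin.*, vol. 10, 1989.

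[13] G. Strang, "Fast transforms: Banded matrices with banded inverses," *Proc. Natl. Acad. Sci. USA*, vol. 107, 2010.

[14] M. Penrose, *Random Geometric Graphs*. Oxford University Press, 2003.

[15] L. Pardo, *Statistical Inference Based on Divergence Measures*. Chapman & Hall/CRC, 2006.

[16] G. N. Watson, *A Treatise on the Theory of Bessel Functions*. Cambridge University Press, 1922.

[17] B. Ya. Levin, *Lectures on Entire Functions*. American Mathematical Society, 1996.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] B. Yu, "Assouad, Fano, and Le Cam," in *Festschrift for Lucien Le Cam*, Springer, 1997.
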